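# A Sharp 1/e Threshold for Equilibria of Multi-Stage Dynamic Information Flow Tracking Games under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advanced persistent threat reaches its goal through an ordered sequence of stages, and the defender must pay for monitoring without knowing the current stage. Moothedath et al. modeled this as a nonzero-sum game on an information flow graph. For several stages they computed only a local equilibrium, which carries no global guarantee. We determine the best global guarantee attainable in polynomial time. Scale each player's total stake to one. For every instance and every fixed $\varepsilon>0$, we compute an approximate correlated equilibrium in which the defender can gain at most $1/e+\varepsilon$ by deviating and the adversary at most $\varepsilon$. Under the Unique Games Conjecture, it is NP-hard to bring the sum of these gains down to $1/e-\varepsilon$. This holds on acyclic graphs, with opposed payoffs and a number of stages that depends only on $\varepsilon$. Under the same conjecture, the best efficiently attainable worst-case loss is $v(1+\ln(1/v))$ when the optimum is $v$, and the best approximation ratio for detection under an expected-cost budget is $1-1/e$.

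## 1. Introduction

Advanced Persistent Threats (APTs) move through a system in stages, from an initial compromise to the theft of data. Dynamic Information Flow Tracking (DIFT) exposes them by tagging flows and checking the tagged flows at traps. Each check slows the system, so the defender must choose where to look.

Moothedath et al. [1] formulated this choice as a game. The adversary walks through the information flow graph and must visit destination sets $D_1,\dots,D_M$ in order. The defender cannot see the stage, so one inspection policy has to serve all stages. For $M=1$, [1] relates equilibria to minimum cuts. For larger $M$, it computes a *local* correlated equilibrium, which is stable only against a change of one decision at one node. Such a point can leave the system undefended (Remark 4.2). The underlying question remained open: how good a defense against a multi-stage attack can be computed efficiently?

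This paper answers that question when the number of stages is unrestricted. Its contributions are as follows.

- **A global guarantee.** For arbitrary graphs, rewards and penalties, a polynomial-time algorithm finds an approximate correlated equilibrium with normalized regrets at most $1/e+\varepsilon$ and $\varepsilon$. If the players' stakes are proportional, it finds an approximate Nash equilibrium of the same total regret (Theorem 6.1).
- **A matching lower bound.** This is the main result. Assuming the Unique Games Conjecture, it is NP-hard to distinguish two situations. In the first, a deterministic defense of cost about $1$ stops every complete attack. In the second, every defense of expected cost $b$ is evaded with probability at least about $e^{-b}$ (Theorem 7.1). Hence $1/e$ is optimal (Theorem 7.2). The number of stages in these instances grows polynomially with the inverse accuracy.
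- **Optimality of independent inspection.** Under the same conjecture, we obtain the exact approximability of the defender's worst-case loss and of its detection probability under a budget. Both bounds are attained by policies that toss an independent coin at each visit to a node. In the worst case, no efficiently computable coordination between nodes does better.

### Related Work

Single-stage interdiction games are solved exactly by flows and cuts [2], also when the defender inspects a random set at linear cost [3], [4]. Later DIFT papers study stochastic-game variants and learning [5], [6]. Exact solution of several richer network security games is NP-hard [7], [8]. We know of no earlier approximation threshold for the game of [1].

Our upper bound combines known tools. Correa et al. [9] obtain a ratio of $1-1/e$ from independent inspections in a fare-evasion model, and Wilder [10] obtains $(1-1/e)^2$ for zero-sum games with submodular structure. We use the convexity of Poisson rounding [11], online gradient descent [12], and the swap-regret construction of [13], [14].

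The constant $1-1/e$ is familiar from Feige's theorem on maximum coverage [15]. That theorem makes the defender's best response hard already for one stage, where the game itself is easy. The difficulty in proving the *game* hard is that the adversary can change routes at any shared node. The stage number cannot simply record the route, because being at a later stage never hurts the adversary.

The closest techniques are the Unique Games reductions of Svensson [16] and Lee [17] for cut problems. They show that some path survives every cheap cut, whereas we need the exact fraction that survives. A special symbol that marks the nodes to be deleted is used in [17], and our decoding step is the standard one of [18].

### Organization of the Paper

Section 2 lists the external results used. Sections 3 and 4 define the game and the solution concepts. Section 5 treats best responses. Section 6 gives the algorithm, Section 7 proves the lower bound, and Section 8 concludes.

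## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. For numbers in $[0,1]$, telescoping gives
$$\prod_i x_i\ \ge\ \prod_i y_i-\sum_i (y_i-x_i)^+ . \tag{1}$$

### 2.1 Unique Games

An instance is a list of constraints $(i,j,\pi)$, where $i$ is a left vertex, $j$ is a right vertex and $\pi$ is a permutation of $[n]$. A labeling $\sigma$ satisfies the constraint if $\sigma(j)=\pi(\sigma(i))$. The *value* is the largest fraction of constraints satisfied by one labeling.

The Unique Games Conjecture (UGC) [19] states that for every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof was announced in 2026 [20]. We keep the statement as an explicit hypothesis. Given [20], our lower bounds are unconditional NP-hardness results.

### 2.2 Product Spaces

Consider real functions on $\Omega^n$, where $\Omega$ is a finite probability space whose atoms have mass at least $1/T$. Let $E_r$ average over coordinate $r$, and put $\mathrm{Inf}_r f=\|f-E_rf\|_2^2$. This is convex in $f$.

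The noise operator $N_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. It commutes with $E_r$, and $N_\rho N_\rho=N_{\rho^2}$. We use two facts from [21, Chapters 8 and 10].

- **(F1)** If $0\le f\le1$ and $\rho^2=1-\nu$, then $\sum_r\mathrm{Inf}_r(N_\rho f)\le\max_d d(1-\nu)^d\le 1/\nu$.
- **(F2)** If $p>2$ and $\rho\le (p-1)^{-1/2}\,T^{-(1/2-1/p)}$, then $\|N_\rho f\|_p\le\|f\|_2$. In particular, for each $\rho<1$ this holds for some $p\in(2,4]$ that does not depend on $n$.

### 2.3 Online Gradient Descent

Take any sequence of $R$ convex functions with gradients of norm at most $C$, on a convex set of diameter $D$. Projected online gradient descent has average loss at most $CD/\sqrt R$ above that of the best fixed point [12].

## 3. Problem Formulation: Game Model

### 3.1 System Model

An instance has a directed graph $G=(V,E)$ with $N$ nodes, a set $\lambda$ of entry points, and destination sets $D_1,\dots,D_M$.

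An *attack* $\omega$ is a finite, possibly empty, walk starting in $\lambda$. The adversary drops out at its end. The *progress* of the walk starts at $0$ and rises from $j-1$ to $j$ when the walk is at a node of $D_j$. Let $m(\omega)$ be the final progress, and call $\omega$ *complete* if $m(\omega)=M$. For $1\le j\le m(\omega)$, let $\omega_j$ be the prefix at which progress $j$ is reached. Put $\omega_0=\omega$.

### 3.2 Strategies of the Players

In [1], a flow is detected at a node when the tag, the trap and the security rules there are all on. Any other setting is dominated by switching everything off. We therefore let the switches of a node be set together. Let $c_v>0$ be their total cost. Every positive cost vector arises in [1] from suitable traffic values and small rule costs.

A *policy* is a vector $q\in[0,1]^V$. Each visit to $v$ is inspected independently with probability $q_v$, whatever the stage. The policy costs $c\cdot q$, and a walk survives with probability
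$$s(q,\omega)=\prod_{v\in\omega}(1-q_v),$$
where visits are counted with multiplicity. A set $S\subseteq V$ is identified with its indicator policy. Both players may randomize, and a *random policy* can correlate different nodes arbitrarily.

In [1] the switches at a node are drawn independently, which costs at least as much for the same detection probability. Our lower bounds also hold under that convention, since the only deviation they use is deterministic.

### 3.3 Payoffs to the Players

Detection pays $\alpha^D>0$ to the defender and $\alpha^A<0$ to the adversary. Reaching stage $j$ undetected pays them $\beta^D_j<0$ and $\beta^A_j>0$. For each player $X$, define the *stakes* $w^X_0=|\alpha^X|$ and $w^X_j=|\beta^X_j|$. Rescale each payoff so that $\sum_{j=0}^M w_j^X=1$.

The payoffs of [1] are then $U_D=\alpha^D-\mathcal L$ and $U_A=\alpha^A+\mathcal A$, where
$$\mathcal L(q,\omega)=c\cdot q+\sum_{j=0}^{m(\omega)}w^D_j\,s(q,\omega_j),\qquad \mathcal A(q,\omega)=\sum_{j=0}^{m(\omega)}w^A_j\,s(q,\omega_j).$$

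Call the instance *balanced* if $w^A=w^D$. Then $\mathcal L-\mathcal A$ depends only on $q$, so the game is strategically zero-sum. The experiments in [1] use balanced stakes.

## 4. Game Model: Solution Concept

**Definition 4.1.** The regrets of a distribution $P$ on pairs $(q,\omega)$ are
$$r_D=\mathbb E\,\mathcal L(q,\omega)-\min_{q'}\mathbb E\,\mathcal L(q',\omega),\qquad r_A=\max_{\omega'}\mathbb E\,\mathcal A(q,\omega')-\mathbb E\,\mathcal A(q,\omega).$$
Its *gap* is $r_D^++r_A^+$. The *swap regrets* are defined in the same way, except that $q'$ may be a function of $q$ and $\omega'$ a function of $\omega$.

Gap zero is the correlated equilibrium of [1], elsewhere called coarse. Zero swap regrets give a correlated equilibrium in Aumann's sense. A product distribution with gap zero is a Nash equilibrium. A lower bound on the gap therefore applies to all three notions. Algorithms output distributions as explicit lists.

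The defender's *security level* is
$$v^*=\inf\ \max_\omega\ \mathbb E\,\mathcal L(q,\omega)\ \le 1,$$
with the infimum over random policies. For $0<v\le1$, put
$$\Phi(v)=\min_{b\ge0}\,(vb+e^{-b})=v\bigl(1+\ln(1/v)\bigr).$$
The maximum of $\Phi(v)-v$ is $1/e$, attained at $v=1/e$.

The *budgeted problem* asks for a random policy of expected cost at most a given budget that maximizes the least detection probability of a complete attack.

**Remark 4.2.** A local correlated equilibrium of [1] can have gap close to $1$. Take one node of small cost $c$ that is both the entry point and the destination. Let all switches be off and let the adversary attack. No single switch detects anything, so this is a local equilibrium. Yet $r_D=1-c$.

## 5. Best Response of the Players

Fix $0<\varepsilon<1/3$, and put $\Theta=\ln(1/\varepsilon)>1$ and $\bar N=N(M+1)$. For $x\in[0,\Theta]^V$, define the policy $q(x)_v=1-e^{-x_v}$. Then $s(q(x),\omega)=e^{-x(\omega)}$, where $x(\omega)$ sums $x$ over the visits of $\omega$. Exponentials are evaluated to polynomially many bits, and this error is absorbed in $\varepsilon$.

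### 5.1 Best Response for the Adversary

Call an attack *short* if it has at most $\bar N$ visits.

**Lemma 5.1.** Given $x^1,\dots,x^d\in[0,\Theta]^V$, a short attack that maximizes $\frac1d\sum_i\mathcal A(q(x^i),\omega)$ over all attacks to within $\varepsilon$ can be found with $(\bar N/\varepsilon)^{O(d)}$ operations.

*Proof.* If a pair (node, progress) repeats, deleting the walk between the two occurrences cannot decrease $\mathcal A$. So short attacks suffice.

Round each $x^i_v$ down to a multiple of $\varepsilon/\bar N$. This raises the objective of a short attack by between $0$ and $\varepsilon$. Solve the rounded problem by dynamic programming. A state consists of the number of visits, the node, the progress and the $d$ partial sums. It stores the largest stage reward collected so far, and the term $j=0$ is added on stopping. ∎

### 5.2 Best Response for the Defender

We replace the defender's loss by a function that is convex in $x$:
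$$\tilde{\mathcal L}(x,\omega)=c\cdot x+\sum_{j=0}^{m(\omega)}w_j^De^{-x(\omega_j)}.$$
Let $X$ be the set of $x\in[0,\Theta]^V$ with $x_v=0$ whenever $c_v>\bar N$.

**Lemma 5.2.** We have $\mathcal L(q(x),\omega)\le\tilde{\mathcal L}(x,\omega)$. For every distribution on short attacks, every policy $q$ and every $\theta\in[0,\Theta]$,
$$\min_{x\in X}\mathbb E\,\tilde{\mathcal L}(x,\omega)\le\theta\,\mathbb E\,\mathcal L(q,\omega)+e^{-\theta}. \tag{2}$$

*Proof.* The first claim follows from $1-e^{-x}\le x$. For the second, let $y=\sum_{v\in\omega_j}q_v$. Then
$$e^{-\theta y}\le e^{-\theta}+\theta(1-y)^+\le e^{-\theta}+\theta\, s(q,\omega_j).$$
Hence $\tilde{\mathcal L}(\theta q,\omega)\le\theta\mathcal L(q,\omega)+e^{-\theta}$. For short attacks, $\partial\tilde{\mathcal L}/\partial x_v\in[c_v-\bar N,c_v]$. Setting the coordinates with $c_v>\bar N$ to zero therefore only lowers $\tilde{\mathcal L}$. ∎

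## 6. Results: Approximate Equilibria for Multi-Stage Attacks

**Theorem 6.1.** For every instance and $\varepsilon>0$, the following can be computed.

1. A distribution with $r_D\le1/e+\varepsilon$ and $r_A\le\varepsilon$.
2. A distribution whose swap regrets obey the same bounds.
3. If the instance is balanced, a product distribution with gap at most $1/e+\varepsilon$.
4. A policy $q$ with $\max_\omega\mathcal L(q,\omega)\le\Phi(v^*)+\varepsilon$.
5. A policy that is a $(1-1/e)$-approximation for the budgeted problem.

Item 2 takes time $(\text{input size}/\varepsilon)^{O(1/\varepsilon)}$. The others take time polynomial in the input size and $1/\varepsilon$.

Let $R=\lceil(\bar NN\Theta/\varepsilon)^2\rceil$. By Section 2.3, $R$ steps of gradient descent on $X$ have average regret at most $\varepsilon$ for the losses $\tilde{\mathcal L}$ of short attacks.

**Algorithm 1 (depth $d$).** There are $R^d$ rounds. For $0\le i\le d$, divide them into consecutive *$i$-blocks* of length $R^{d-i}$.

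- Learner $i\in\{0,\dots,d-1\}$ restarts gradient descent at the beginning of each $i$-block. It holds its point $x^i_t$ fixed during each $(i+1)$-block. It then takes one step on the average of $\tilde{\mathcal L}(\cdot,\omega_t)$ over that block.
- In round $t$, the attack $\omega_t$ is obtained by applying Lemma 5.1 to $x^0_t,\dots,x_t^{d-1}$.
- The output is the uniform distribution on the pairs $(q(x^i_t),\omega_t)$.

*Proof of Theorem 6.1.* We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$. Let $o_i\in[0,1]$ be the average, over $i$-blocks, of the minimum over $X$ of the block's average $\tilde{\mathcal L}$. Learner $i$ has average $\tilde{\mathcal L}$ at most $o_i+\varepsilon$. The adversary's swap regret is at most $\varepsilon$, since it plays an $\varepsilon$-best response in every round.

*Item 1.* Take $d=1$. By (2) with $\theta=1$, every fixed deviation has loss at least $o_0-1/e$.

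*Item 2.* Take $d=\lceil1/\varepsilon\rceil$. A deviation that depends on $q(x^i_t)$ is constant on $(i+1)$-blocks. By (2), its average loss is at least $o_{i+1}-1/e$. Averaging over $i$ bounds the swap regret by $1/e+\varepsilon+(o_0-o_d)/d$.

*Items 3 and 4.* Run the algorithm with $d=1$ and with $w^A$ replaced by $w^D$. Let $\bar x$ be the average point. For every attack $\omega$, convexity and the choice of $\omega_t$ give
$$\mathcal L(q(\bar x),\omega)\le \mathbb E_t\,\tilde{\mathcal L}(x^0_t,\omega)\le o_0+2\varepsilon\le\theta\min_q\mathbb E_t\,\mathcal L(q,\omega_t)+e^{-\theta}+2\varepsilon .$$
With $\theta=1$, this bounds the gap of $q(\bar x)$ paired with a uniformly random $\omega_t$, which proves item 3. The minimum on the right is at most $v^*$. Taking $\theta=\min(\ln(1/v^*),\Theta)$ proves item 4.

*Item 5.* We argue as in [9]. Maximize $z\le1$ over policies $q$ within the budget, subject to $\sum_{v\in\omega}q_v\ge z$ for all complete attacks. These constraints are separated by shortest paths on the pairs (node, progress). By the union bound, the mean of any feasible random policy gives a solution with $z$ equal to that policy's least detection probability. The optimal $q$ detects with probability at least $1-e^{-z}\ge(1-1/e)z$. ∎

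## 7. Results: The Matching Lower Bound

**Theorem 7.1.** For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $M=O(\varepsilon^{-64})$ with the following property. From a Unique Games instance with a fixed label set, one can construct in polynomial time an acyclic information flow graph with one entry point, positive costs and $M$ disjoint destination sets. One also obtains the explicit distribution of a random complete attack $\omega^*$. They satisfy:

- **Completeness.** If the value is at least $1-\delta$, some set of cost at most $1+\varepsilon$ meets every complete attack.
- **Soundness.** If the value is at most $\delta$, every random policy of expected cost $b$, drawn independently of $\omega^*$, has
$$\mathbb E\,s(q,\omega^*)\ge e^{-b}-\varepsilon(1+b).$$

**Theorem 7.2.** Assume the UGC, and fix $\gamma>0$ and a rational $v\in(0,1)$. The following tasks are NP-hard, even on balanced acyclic instances whose number of stages depends only on these constants.

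1. Computing a distribution with gap at most $1/e-\gamma$.
2. Distinguishing $v^*\le v+\gamma$ from $v^*\ge\Phi(v)-\gamma$.
3. Approximating the budgeted problem within $1-1/e+\gamma$.

The reduction has two steps. Section 7.2 builds a covering problem whose sets, called tours, are hard to hit more often than independent sampling would hit them. Section 7.3 turns the tours into walks in such a way that changing tours does not help the adversary.

Throughout, we use
$$k=\lceil(17/\varepsilon)^8\rceil,\qquad T=k^2,\qquad Z=k^5,\qquad \nu=k^{-8}.$$

### 7.1 A Poisson Bound for Random Partitions

Split a set at random into $s$ blocks. The test "this block contains $r$" succeeds on exactly one block. The next lemma shows that a test on which no single element has a noticeable effect cannot do much better than independent trials.

**Lemma 7.3.** Place each element of a finite set $I$ independently in a uniformly random one of the blocks $B_1,\dots,B_s$, where $s\ge2$. Let $g:2^I\to[0,1]$ and $b=s\,\mathbb E g(B_1)$. Suppose that every number
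$$d_r=\mathbb E[g(B_1)\mid r\in B_1]-\mathbb E[g(B_1)\mid r\notin B_1]$$
satisfies $|d_r|\le1/s$. Then
$$\mathbb E\prod_{t=1}^s\bigl(1-g(B_t)\bigr)\ge e^{-b}-14\,b\,s^{-1/8}.$$

*Proof.* If $b\le s^{-1/8}$, the left side is at least $1-b\ge e^{-b}-b^2$, and we are done. So assume $b>s^{-1/8}$.

Put $p=1/s$ and $\phi=b/s$. Expand $g$ in the orthonormal basis formed by products of the functions $(\mathbf 1_{r\in B}-p)/\sqrt{p(1-p)}$. The squared coefficients sum to $\mathbb Eg^2\le\phi$. The part of degree one is $Y=\sum_rd_r(\mathbf 1_{r\in B}-p)$. Let $W=\mathbb EY^2$.

Independence gives $\mathbb EY^4\le3W^2+s^{-2}W$. By Hölder's inequality,
$$W=\mathbb E[gY]\le\phi^{3/4}(3W^2+s^{-2}W)^{1/4}.$$
Therefore $W\le\max(s^{-2},2\phi^{3/2})$.

Now condition on $B_1,\dots,B_t$, where $t<s$. The conditional means of the normalized indicators of $r\in B_{t+1}$ are independent over $r$. They are centered and have variance
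$$\frac{t}{(s-1)(s-t)}\le\frac1{s-t}.$$
Consequently,
$$\operatorname{Var}\bigl(\mathbb E[g(B_{t+1})\mid B_1,\dots,B_t]\bigr)\le\frac W{s-t}+\frac{\phi}{(s-t)^2}.$$

Let $A_t$ be the expected product of the first $t$ factors. Cauchy–Schwarz gives
$$A_{t+1}\ge(1-\phi)A_t-\sqrt{\frac{W}{s-t}}-\frac{\sqrt\phi}{s-t}.$$
Iterating, and using $(1-b/s)^s\ge e^{-b}-1/s$, we get
$$\begin{aligned}
e^{-b}-A_s&\le s^{-1}+2\sqrt{sW}+\sqrt\phi\,(1+\ln s)\\
&\le s^{-1}+2s^{-1/2}+3b^{3/4}s^{-1/4}+2b^{1/2}s^{-1/4}\\
&\le7(1+b)s^{-1/4}.
\end{aligned}$$
Finally, $1+b\le2bs^{1/8}$. ∎

### 7.2 A Hard Distribution of Tours

**Lemma 7.4.** There is $\delta=\delta(k)>0$ for which the following holds. From a Unique Games instance with a fixed label set, one can compute in polynomial time a set $U$, a rank function $\mathrm{rk}:U\to[Z]$, and the distribution of a random *tour* $\Gamma=((a_t,u_t))_{t\in[T]}$ with these properties.

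**(a)** For each $t$, the *class* $a_t$ is uniform on $[k]$ and independent of the *element* $u_t$. The law $\mu$ of $u_t$ does not depend on $t$ and has support $U$. The elements of a tour have distinct ranks.

**(b)** If the value is at least $1-\delta$, there is a coloring $\chi:U\to[k]\cup\{*\}$ with $\mu(\chi=*)=1/T$ such that the tour is *good* with probability at least $1-k^{-5}$. Good means that, for some $t_0$,
$$\chi(u_{t_0})=*\qquad\text{and}\qquad\chi(u_t)=a_{t_0}\ \text{ for all }t\ne t_0.$$

**(c)** If the value is at most $\delta$, then for all $f_1,\dots,f_k:U\to[0,1]$, with $b=\mathbb E\sum_tf_{a_t}(u_t)$,
$$\mathbb E\prod_t\bigl(1-f_{a_t}(u_t)\bigr)\ge e^{-b}-16k^{-1/8}b-4/k.$$

*Proof.* For $y\in\mathbb Z_{\ge0}^k$ with sum $T-1$, define a distribution $\mu_y$ by $\mu_y(*)=1/T$ and $\mu_y(a)=y_a/T$. Symbols of mass zero are discarded. Generate a tour as follows.

1. Let $i$ be the left vertex of a uniformly random constraint. Choose $a_1,\dots,a_T\in[k]$ and $\tau_1,\dots,\tau_n\in[T]$ independently and uniformly. The *base word* is $\xi=(a_{\tau_r})_{r\in[n]}$.
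2. For each $t$, obtain $\xi^t$ from $\xi$ by writing $*$ in the coordinates $r$ with $\tau_r=t$. Let $y^t_a$ count the positions $t'\ne t$ with $a_{t'}=a$.
3. Independently for each $t$, choose a uniform constraint $(i,j_t,\pi_t)$ at $i$. Resample each coordinate of $\xi^t$ from $\mu_{y^t}$ with probability $\nu$. Move coordinate $r$ to place $\pi_t(r)$, and call the result $\zeta^t$.
4. Give the positions uniformly random distinct ranks in $[Z]$. The element $u_t$ consists of its rank and $(j_t,y^t,\zeta^t)$.

Since $k$ and $n$ are constants, there are polynomially many outcomes.

*Part (a).* Given the classes, constraints and ranks, $\zeta^t$ has law $\mu_{y^t}^{\,n}$. The vector $y^t$ is independent of $a_t$. The claims follow.

*Part (b).* We will have $\delta\le\nu$. Let $\sigma$ be an optimal labeling, and color an element with data $(j,y,\zeta)$ by $\zeta_{\sigma(j)}$. Then $\mu(\chi=*)=1/T$. With probability at least $1-T(\delta+\nu)\ge1-k^{-5}$, all $T$ constraints are satisfied and coordinate $\sigma(i)$ is never resampled. The tour is then good with $t_0=\tau_{\sigma(i)}$.

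*Part (c).* Replace the distinct ranks by independent uniform ranks. This preserves $b$ and changes the expected product by at most $T^2/Z=1/k$.

For a right vertex $j$, let $f_{a,j,y}(\zeta)$ be the average of $f_a$ over the rank. For a left vertex $i$, let $f_{a,i,y}$ be the average of $f_{a,j,y}$ over the constraints $(i,j,\pi)$, with coordinates moved as in step 3. On the space $\mu_y^{\,n}$, with $\rho=\sqrt{1-\nu}$, put
$$h_{a,\cdot,y}=N_\rho f_{a,\cdot,y},\qquad F_{a,i,y}=N_\rho h_{a,i,y}.$$
Given the choices in step 1, the elements are independent, and $f_{a_t}(u_t)$ has mean $F_{a_t,i,y^t}(\xi^t)$.

Take $p\in(2,4]$ from (F2). Choose $\kappa\in(0,1)$ with $16kT^5\kappa^{p/2-1}/\nu\le1/k$, and set $\delta=\kappa^2\nu/(4k^2T^k)$. We exclude three events, each of probability at most $1/k$.

*First event: $i$ is influential.* This means that $\mathrm{Inf}_rh_{a,i,y}\ge\kappa$ for some $a,y,r$. Label such an $i$ by such an $r$. By convexity, at least a fraction $\kappa/2$ of the constraints at $i$ have $\mathrm{Inf}_{\pi(r)}h_{a,j,y}\ge\kappa/2$.

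For each $j$, list the coordinates that have influence at least $\kappa/2$ on some $h_{a,j,y}$. By (F1), the list has at most $2kT^k/(\kappa\nu)$ entries. Label $j$ by a random entry, if there is one. The expected fraction of satisfied constraints is at least
$$\Pr[i\text{ is influential}]\cdot\frac{\kappa^2\nu}{4kT^k}.$$
This is at most $\delta$, so the event has probability at most $1/k$.

*Second event: some class is small.* Let $s_a$ be the number of positions of class $a$. It is binomial with mean $k$. By the Chernoff bound, some $s_a$ is below $k/2$ with probability at most $ke^{-k/8}\le1/k$.

*Third event: some coordinate has a large effect.* Fix $i$ and the classes outside the first two events. Given also $\xi$, let $I_a=\{r:\xi_r=a\}$. The sets $\{r:\tau_r=t\}$, for $t$ of class $a$, form a random partition of $I_a$ as in Lemma 7.3. These partitions are independent for different $a$.

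All positions of class $a$ have the same vector $y$. Write $F=F_{a,i,y}$. For $B\subseteq I_a$, let $g_a(B)$ be the value of $F$ on $\xi$ with the coordinates in $B$ starred. Let $d_{a,r}$ and $b_a$ be the quantities of Lemma 7.3 for $g_a$. The third event is that some $|d_{a,r}|$ exceeds $1/T$.

Let $\Delta_rF$ be the maximum minus the minimum of $F$ as coordinate $r$ varies. For some symbol, $F$ is at distance at least $\Delta_rF/2$ from $E_rF$, and that symbol has mass at least $1/T$. Using $|F-E_rF|\le1$, then (F2), then (F1),
$$\sum_r\mathbb E(\Delta_rF)^4\le16T\sum_r\|F-E_rF\|_p^p\le16T\sum_r(\mathrm{Inf}_rh_{a,i,y})^{p/2}\le\frac{16T\kappa^{p/2-1}}{\nu}.$$

For a fixed position $t$ of class $a$, we have $|d_{a,r}|\le\mathbb E[\Delta_rF(\xi^t)\mid\xi]$. Before conditioning on $\xi$, the word $\xi^t$ has law $\mu_y^{\,n}$. Apply Jensen's inequality and Markov's inequality to $\sum_a\sum_{r\in I_a}d_{a,r}^4$. The third event has probability at most $T^4\cdot k\cdot16T\kappa^{p/2-1}/\nu\le1/k$.

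*Conclusion.* Outside the three events, Lemma 7.3 applies to every class, with $k/2\le s_a\le T$. By (1), the expected product given $i$, the classes and $\xi$ is at least
$$e^{-\sum_ab_a}-16k^{-1/8}\sum_ab_a .$$
The sum $\sum_ab_a$ is the conditional mean of $\sum_tf_{a_t}(u_t)$. It is thus defined on all outcomes and has mean $b$. On the excluded events the displayed bound fails by at most $1$. Jensen's inequality now proves (c). ∎

### 7.3 Construction of the Information Flow Graph

A node must remember which tour the adversary is following, or the adversary could change tours. But a node that revealed the tour would let the defender inspect each tour exactly once. We therefore give each node $k$ registers. One holds the true tour and the others hold decoys. The stage determines which register is the true one, and the defender cannot see the stage.

**Slots.** A *slot* is a pair $(\Gamma,t)$, where $\Gamma$ is a tour of positive probability. It has class $a_t$ and element $u_t$. Order the slots of a tour by class, and within a class by rank. Choose $\Gamma$ at random and $t$ uniformly, and let $Q_{u,a}$ be the law of the slot given that its element is $u$ and its class is $a$.

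**Sensors.** A *sensor* is a node $v=(p,u,z_1,\dots,z_k)$ with $p\in[T+k]$, $u\in U$, and each $z_a$ in the support of $Q_{u,a}$. Its cost and its clock are
$$c_v=\mu(u)\prod_aQ_{u,a}(z_a),\qquad \mathrm{clk}(v)=(p-1)Z+\mathrm{rk}(u)\in[K],$$
where $K=(T+k)Z$. A *port* is a pair $(v,a)$. It carries the slot $z_a$ and has level
$$\mathrm{lev}(v,a)=(a-1)K+\mathrm{clk}(v).$$
Set $M=kK+1=O(k^8)$.

**Itineraries.** Draw a tour $\Gamma$ and an independent uniform offset $o\in[T]$. For each $t$, form a sensor $v_t$ with $p=o+a_t$, $u=u_t$ and $z_{a_t}=(\Gamma,t)$. Draw each of its other registers $z_a$ independently from $Q_{u_t,a}$, afresh for every $t$.

List the ports $(v_t,a_t)$ in slot order. Their clocks and levels strictly increase. Put the entry point, with level $0$, at the front of the list, and an end mark, with level $M$, at the back. This list is the random *itinerary*.

**Links.** Take any two items that are consecutive in an itinerary of positive probability, with levels $l<l'$. Add a *link* for this pair. It is a directed path that leaves the node of the first item, passes through new nodes placed in $D_{l+1},\dots,D_{l'}$ in this order, and enters the sensor of the second item. A link to the end mark stops at its node in $D_M$. The destination sets contain no other nodes.

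Each link belongs to one tour, the one named by its ports. Each new node costs $k$ times the probability that the itinerary uses its link. The entry point costs $k$.

The graph has polynomial size. It is acyclic because clocks increase along links. The attack $\omega^*$ follows the random itinerary, and it is complete. A general attack may leave a sensor by any link, whichever port it arrived at.

### 7.4 Completeness

**Lemma 7.5.** If the value is at least $1-\delta$, a set $S$ of cost at most $1+2/k$ meets every complete attack.

*Proof.* Give each sensor the color of its element. Let $S$ contain all sensors of color $*$, and the first new node of every link whose tour is not good. The sensors cost $(T+k)/T=1+1/k$. An itinerary has $T+1$ links, so the other nodes cost at most $k(T+1)k^{-5}\le1/k$.

Call a slot *early* if its tour is good and it comes strictly before that tour's starred slot. For a sensor $v$ of color $a^*\in[k]$, define
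$$\mathrm{cap}(v)=\begin{cases}\mathrm{lev}(v,a^*)&\text{if }z_{a^*}\text{ is early},\\ \mathrm{lev}(v,a^*)-1&\text{otherwise.}\end{cases}$$

Suppose that a port $(v,a)$ carries an unstarred slot of a good tour whose starred slot has class $a^*$. Then $v$ has color $a^*$, and
$$\mathrm{lev}(v,a)\le\mathrm{cap}(v)\iff\text{the slot is early.}\tag{3}$$
Indeed, both sides hold if $a<a^*$, both fail if $a>a^*$, and the case $a=a^*$ is the definition.

We claim that an attack avoiding $S$ has progress at most $\mathrm{cap}(v)$ at every sensor $v$ it visits. Such an attack uses only links of good tours. It reaches its first sensor through a port carrying the first slot of a tour, with progress equal to that port's level. This slot is unstarred, hence early, so (3) gives the claim.

Now suppose the claim holds at $v$, and the attack takes a link from $(v,a)$ to $(v',a')$ with $v'\notin S$. Both sensors have the same color $a^*$.

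- If the progress does not change, it is at most $\mathrm{lev}(v,a^*)$. The clock increases, so this is at most $\mathrm{lev}(v',a^*)-1\le\mathrm{cap}(v')$.
- If the progress changes, it was at least $\mathrm{lev}(v,a)$ and it becomes $\mathrm{lev}(v',a')$. By (3), the slot of $(v,a)$ is early. The next slot is unstarred, so it is also early. By (3) again, $\mathrm{lev}(v',a')\le\mathrm{cap}(v')$.

This proves the claim. Nodes of $D_M$ lie only on links that leave the last slot of a tour, and that slot is never early. By (3), the attack's progress is below the starting level of such a link, so the link does not change it. The attack is therefore not complete. ∎

### 7.5 Soundness

The next lemma shows that the registers are of almost no use to a defender who does not know which one is true.

**Lemma 7.6.** Let $z_1,\dots,z_k$ be independent, and let $A$ be an event of probability $f$ determined by them. Put $g_a=\Pr[A\mid z_a]$. For every $\theta>0$,
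$$\frac1k\sum_a\mathbb E(g_a-f)^+\le\theta f+e^{-2k\theta^2}.$$

*Proof.* Let $\psi_a=\mathbf 1[g_a>f]-\Pr[g_a>f]$ and $\Psi=\frac1k\sum_a\psi_a\le1$. The left side equals $\mathbb E[\mathbf 1_A\Psi]$, which is at most $\theta f+\Pr[\Psi>\theta]$. The $\psi_a$ are independent, centered, and each lies in an interval of length one. Hoeffding's inequality finishes the proof. ∎

*Proof of Theorem 7.1.* Completeness is Lemma 7.5. For soundness, first take a set $S$. Let its sensors cost $b_1$ and its other nodes cost $b_2$. By the choice of costs, $\omega^*$ meets one of those other nodes with probability at most $b_2/k$.

For independent $z_a\sim Q_{u,a}$, put
$$f^p(u)=\Pr[(p,u,z_1,\dots,z_k)\in S].$$
Then $\sum_p\mathbb E_\mu f^p=b_1$. Given $\Gamma$ and $o$, the sensors $v_t$ are independent. Let $G_t=\Pr[v_t\in S\mid\Gamma,o]$. By (1), the probability that all of them avoid $S$ is at least
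$$\mathbb E\prod_t\bigl(1-f^{o+a_t}(u_t)\bigr)-\mathbb E\sum_t\bigl(G_t-f^{o+a_t}(u_t)\bigr)^+.\tag{4}$$

For the first term, fix $o$ and apply Lemma 7.4(c) with $f_a=f^{o+a}$. Its parameter is
$$b(o)=\frac Tk\sum_a\mathbb E_\mu f^{o+a},$$
whose average over $o\in[T]$ is at most $b_1$. By convexity and monotonicity, the first term of (4) is at least $e^{-b_1}-16k^{-1/8}b_1-4/k$.

For the second term, choose $t$ uniformly. By Lemma 7.4(a), the class is uniform, the element is an independent sample from $\mu$, and the slot then has law $Q_{u,a}$. The factor $T$ from the sum over $t$ cancels the probability $1/T$ of each offset. Extend the sum from $p=o+a$ to all $p\in[T+k]$, and apply Lemma 7.6 to each pair $(p,u)$ with $\theta=k^{-1/8}$. The second term is at most
$$\sum_p\mathbb E_{u\sim\mu}\bigl[k^{-1/8}f^p(u)+e^{-2k^{3/4}}\bigr]\le k^{-1/8}b_1+1/k.$$

With $b=b_1+b_2$, we obtain
$$\Pr[\omega^*\text{ avoids }S]\ge e^{-b_1}-17k^{-1/8}b_1-\frac{5+b_2}k\ge e^{-b}-\varepsilon(1+b).$$

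The graph is acyclic, so no walk repeats a node. A random policy is therefore equivalent to a random set of the same expected cost. The bound is convex in $b$, so it extends to random sets. ∎

*Proof of Theorem 7.2.* Take the instance of Theorem 7.1 with $\varepsilon<v$. Multiply all costs by $v$. Give both players the stakes $w_M=1-\varepsilon$ and $w_j=\varepsilon/M$ for $0\le j<M$.

In the completeness case, the set $S$ satisfies
$$\mathcal L(S,\omega)\le v+2\varepsilon\quad\text{for every attack }\omega.\tag{5}$$
In the soundness case, a random policy of unscaled expected cost $b$ satisfies
$$\mathbb E\,\mathcal L(q,\omega^*)\ge vb+e^{-b}-\varepsilon(1+b)\ge\Phi(v-\varepsilon)-\varepsilon,\tag{6}$$
because every prefix of $\omega^*$ survives whenever $\omega^*$ does. For small $\varepsilon$, (5) and (6) prove item 2.

For item 1, suppose we are given a distribution $P$ with gap at most $1/e-\gamma$. Evaluate its defender marginal against an independent $\omega^*$. This takes polynomial time. In the completeness case, balance and (5) give
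$$\mathbb E\,\mathcal L(q,\omega^*)\le\mathbb E_P\mathcal L(q,\omega)+r_A\le\mathbb E_P\mathcal L(S,\omega)+r_D+r_A\le v+2\varepsilon+\frac1e-\gamma.$$
Choose $v$ close to $1/e$ and $\varepsilon$ small. Since $\Phi(1/e)=2/e$, this is strictly below the bound in (6). The evaluation therefore distinguishes the two cases.

For item 3, use the unscaled costs and the budget $1+\varepsilon$. In the completeness case the optimum is $1$. In the soundness case every feasible random policy detects $\omega^*$ with probability at most $1-1/e+O(\varepsilon)$. Evaluation against $\omega^*$ again distinguishes the cases. ∎

## 8. Conclusions

Under the Unique Games Conjecture, and with the number of stages unrestricted, the multi-stage DIFT game has sharp limits of efficient computation. They are $1/e$ for the equilibrium gap, $v(1+\ln(1/v))$ for the worst-case loss, and $1-1/e$ for budgeted detection. The lower bound rests on the information asymmetry that [1] built into the model: the adversary knows the stage and the defender does not.

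Two questions remain open. Our reduction approaches $1/e$ only as $M$ grows, so it does not determine the threshold for a fixed small number of stages. Also, for unbalanced stakes our algorithm attains $1/e$ with a correlated distribution, and we do not know whether a product distribution of the same quality can be found in polynomial time.
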